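# Sharp mesh thresholds for finite difference solution landscapes of the Allen–Cahn equation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how fine a mesh must be for the discrete Allen–Cahn equation $\kappa\Delta_hu+u-u^3=0$ to have the right saddle points. We assume that $h\ln(2/\kappa)/\sqrt\kappa$ is small, so that interfaces are resolved, and locate each threshold up to a factor arbitrarily close to one. On the unit interval with Neumann conditions, the threshold for Morse index $k\ge1$ is $h=k\pi^2\kappa$. Below it, the second-order scheme has exactly one pair of nonconstant index-$k$ saddle points once $\kappa$ has passed the $k$th discrete bifurcation value. Above it, there are at least $(c/(kh))^k$. On the unit cube in any dimension, spurious local minima appear at $h=\pi^2\kappa$ for Neumann conditions and at $h=2\pi^2\kappa$ for periodic conditions. The mesh size must therefore scale like the square of the interface width. The spurious states occur for central differences of every order, so higher accuracy does not relax this restriction. For the one-dimensional Neumann problem, a modified nonlinearity has no spurious solutions with $|u|\le1$ on any mesh.

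## 1. Introduction

The solution landscape of an energy arranges its stationary points according to their Morse indices [22, 23]. It is commonly computed by high-index saddle dynamics (HiSD) [24], which turns the saddle points of a prescribed index into attractors. Such a computation is reliable only if the time stepping follows the dynamics and the spatially discrete energy has the right stationary points.

The first requirement was studied in [25] for an explicit scheme, and by Luo, Zhang, Zhang, Zhang and Zheng [16] for a semi-implicit one. The main experiment of [16] computes the landscape of the Allen–Cahn equation

$$\kappa\Delta u+f(u)=0,\qquad f(u)=u-u^3, \tag{1.1}$$

in one dimension, and finds that both schemes give nearly the same answer with very different time steps. However, the two schemes use the same mesh and hence have the same stationary points. Their agreement does not test the second requirement.

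There has been progress on that requirement for a fixed equation and a sufficiently fine mesh. Preservation of the index of a computed saddle point is proved in [26]. Berglund, Fernandez and Gentz [1] classify all stationary points of the periodic second-order discretization of (1.1) in one dimension, for fixed $\kappa$ and $h\to0$. They note that further stationary points must appear as $\kappa$ decreases, without locating the transition. On coarse meshes, pinned states are classical [7, 12, 15].

A balance of forces suggests where the transition lies. Two interfaces at distance $\ell$ attract with a force of order $e^{-\sqrt2\ell/\sqrt\kappa}$ [2, 10]. The mesh exerts a Peierls–Nabarro force whose expected order is $e^{-\sqrt2\pi^2\sqrt\kappa/h}$, cf. [8, 9]. The exponents agree when

$$\ell=\pi^2\kappa/h. \tag{1.2}$$

The closest work is the recent preprint [27] on metastable layer motion and pinning for the one-dimensional second-order scheme. We have seen only excerpts of it, and we claim no priority for the balance (1.2) or for the existence of pinned layers in that scheme. Our subject is the set of all stationary points, with no assumption on their shape, together with higher dimensions and schemes of arbitrary order.

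Set $\theta=h/(\pi^2\kappa)$ and fix $\eta\in(0,1)$. For $h\ln(2/\kappa)/\sqrt\kappa$ small enough, we prove the following.

- **(a)** On $(0,1)$ with Neumann conditions, the second-order scheme has no spurious saddle points of any index $k\ge(1+\eta)\theta$. If $(1+\eta)\theta\le1$, this determines all its stationary points and their indices (Theorem 6).
- **(b)** On $(0,1)^d$, for any $d$, the only local minima of the second-order scheme are $\pm1$ if $\theta\le1-\eta$ (Neumann) or $\theta\le2(1-\eta)$ (periodic). This is a discrete version of the Casten–Holland–Matano theorem [3, 17] (Theorem 7).
- **(c)** Both thresholds are sharp, and no central difference formula of higher order improves them. In the setting of (a), every index $1\le k\le(1-\eta)\theta$ carries many spurious nondegenerate saddle points (Theorem 11).

There are two difficulties. First, the eigenvalues that decide the index are exponentially small, while the truncation error is algebraic. We therefore construct, from an arbitrary discrete solution, a translation mode whose residual has the optimal exponential size. Second, sharpness requires a lower bound on the Peierls–Nabarro barrier. We obtain it for all formulas at once from a positivity property in Fourier space. Positivity has been used before to show that Stokes constants of particular equations do not vanish [14, 21].

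The paper proceeds as follows. Section 2 introduces the schemes and some auxiliary estimates. Section 3 proves the key estimate of the translation mode, which gives (a) and (b) in Section 4. Section 5 proves (c). Section 6 analyzes a modified scheme in one dimension, and Section 7 contains concluding remarks.

## 2. Allen–Cahn equation and difference schemes

We consider (1.1) on $(0,1)^d$ with $0<\kappa\le1$. Its only stable solutions are $\pm1$ [3, 17]. For $d=1$ with Neumann conditions, the solutions are $0$, $\pm1$, and one pair $\pm\phi_k$ for each $1\le k<1/(\pi\sqrt\kappa)$. Here $\phi_k$ has index $k$ and $k$ zeros, spaced $1/k$ apart, cf. [4].

### 2.1. Difference schemes

Let $h=1/N$ and use the grid points $(j-\frac12)h$, $1\le j\le N$, in each direction. Periodic and Neumann conditions are imposed by periodic and even extension, respectively. The *second-order scheme* is

$$F_h(u):=\kappa\Delta_hu+f(u)=0, \tag{2.1}$$

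where $\Delta_h$ is the $(2d+1)$-point Laplacian. Its solutions are the stationary points of a discrete energy with potential $W(u)=(1-u^2)^2/4$. The index of a solution is the number of negative eigenvalues of the Hessian $H=-\kappa\Delta_h-f'(u)$. The solution is nondegenerate if $H$ is invertible.

In Section 5 we allow $-\partial^2$ to be replaced in each direction by any fixed formula $h^{-2}\sum_{|l|\le p}\alpha_lu(x+lh)$, with real $\alpha_l=\alpha_{-l}$, such that

$$\sigma(\omega):=\sum_l\alpha_le^{il\omega}=\omega^2+O(\omega^4),\qquad \sigma>0\ \text{ on }(0,2\pi). \tag{2.2}$$

Central differences of every order satisfy (2.2). Indeed, their symbols are partial sums of the expansion of $\omega^2$ in powers of $\sin^2(\omega/2)$, which has positive coefficients.

**Assumption A.** $h\ln(2/\kappa)\le c_*\sqrt\kappa$, where $c_*>0$ is sufficiently small depending only on $\eta$, $d$ and the difference formula.

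For bounded $\theta$, this holds automatically when $\kappa$ is small.

**Remark 1.** For the second-order Neumann scheme in one dimension, $H$ is a Jacobi matrix and has simple eigenvalues. By [24], the linearly stable steady states of index-$k$ HiSD for $F_h$ then lie exactly over the nondegenerate solutions of index $k$. Theorems 6 and 11 thus count the targets of HiSD. This count does not involve the time step.

We rescale space by $\sqrt\kappa$ and regard Neumann solutions as even periodic ones. After a shift of the grid, (2.1) becomes

$$\Delta_\delta u+f(u)=0\quad\text{on }\delta\mathbb Z^d,\qquad \delta=h/\sqrt\kappa, \tag{2.3}$$

with period $\Lambda$ in each variable. Put

$$a=\frac{\pi}{\sqrt2},\qquad K=\frac{2\pi}\delta,\qquad \ell_*=\frac{aK}{\sqrt2}=\frac{\pi^2}{\delta}.$$

Then $\Lambda=\theta\ell_*$ in the periodic case and $\Lambda=2\theta\ell_*$ in the Neumann case.

To prove a statement under Assumption A, it suffices to prove it eventually along every sequence with $\delta\ln(2/\kappa)\to0$. The symbol $o(\cdot)$ refers to such a sequence. In particular, fixed powers of $\delta$, $\Lambda$ and $N$ are $e^{o(K)}$. We write $Q$ and $c$ for generic positive constants independent of $h$ and $\kappa$. Finally, $D$ is the forward difference quotient, $\langle u,v\rangle=\delta^d\sum uv$, and $S_b=\{z\in\mathbb C:|\operatorname{Im}z|<b\}$.

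### 2.2. Auxiliary estimates

**Lemma 1.** *(i) A periodic solution of (2.3) satisfies $|u|\le1$. If it is nonconstant, then $|u|<1$ and $u$ changes sign. As $\delta\to0$, any sequence of translates of solutions has a subsequence converging locally uniformly to a solution $u_0$ of $\Delta u_0+f(u_0)=0$ in $\mathbb R^d$, called a local limit.*

*(ii) For each $b<a$, the solutions of $p''+f(p)=0$ on $\mathbb R$ with $|p|\le1$ extend holomorphically to $S_b$ with a common bound.*

*Proof.* The first two assertions follow from the maximum principle and $\sum f(u)=0$. The heat kernel bound $\|D_je^{t\Delta_\delta}\|_{\ell^\infty\to\ell^\infty}\le Qt^{-1/2}$ and the identity $u=(1-\Delta_\delta)^{-1}(u+f(u))$ give $|D_ju|\le Q$. The Arzelà–Ascoli theorem then yields a weak, hence smooth, solution $u_0$.

Up to sign and translation, the solutions in (ii) are $1$ and

$$p(x)=\sqrt{\frac{2\mathsf k^2}{1+\mathsf k^2}}\ \operatorname{sn}\Big(\frac{x}{\sqrt{1+\mathsf k^2}},\mathsf k\Big),\qquad 0\le\mathsf k\le1 .$$

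By Jensen's inequality, the distance of the poles from the real axis is

$$\sqrt{1+\mathsf k^2}\int_0^{\pi/2}(\cos^2t+\mathsf k^2\sin^2t)^{-1/2}dt\ \ge\ a .$$

The Cauchy data of these solutions form a compact set. Continuous dependence along the segment $[-ib,ib]$ and translation invariance give the common bound. ∎

Define $\nu>0$ by $\cosh(\nu\delta)=1+\delta^2$. Then $\Delta_\delta e^{\pm\nu x}=2e^{\pm\nu x}$, $\nu\le\sqrt2$ and $\nu\to\sqrt2$.

**Lemma 2.** *Let $Y$ be a complex function on the points of $x+\delta\mathbb Z$ in $[x-\ell,x+\ell]$. Suppose that $|Y|\le1/12$, and that $|\Delta_\delta Y-2Y+3Y^2-Y^3|\le\epsilon$ at the interior points. Then $|Y(x)|\le Qe^{-\nu\ell}+\epsilon$.*

*Proof.* By the triangle inequality, $y=|Y|$ satisfies $\Delta_\delta y\ge2y-4y^2-\epsilon$. By convexity, $Z=y+3y^2$ satisfies

$$\Delta_\delta Z\ge(1+6y)\Delta_\delta y\ge2Z-2\epsilon .$$

The maximum principle bounds $Z-\epsilon$ by $Qe^{-\nu\ell}\cosh(\nu(\cdot-x))$. ∎

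The next lemma holds on every mesh with $N\ge2$. It concerns the one-dimensional Neumann problem

$$-\Delta_hu=\Gamma(u^2,\kappa)\,u,\qquad |u|\le1,\qquad \Gamma(t,\kappa)=\frac{1-t}{\kappa+\iota h^2(1-t)/2}. \tag{2.4}$$

The case $\iota=0$ is (2.1), and the case $\iota=1$ is used in Section 6. Let $\omega_n=4h^{-2}\sin^2(n\pi h/2)$ and $\kappa_n=1/\omega_n-\iota h^2/2$. Let $\Sigma_n(\kappa)$ be the set of solutions with exactly $n$ sign changes. As in Lemma 1, every nonconstant solution has $|u|<1$ and belongs to some $\Sigma_n(\kappa)$ with $1\le n<N$.

**Lemma 3.** *Let $1\le n<N$.*

*(i) At each $u\in\Sigma_n(\kappa)$ the Hessian has at most $n$ nonpositive eigenvalues. Moreover, $\Sigma_n(\kappa)$ is empty if $\kappa\ge\kappa_n$.*

*(ii) If $\kappa<\kappa_n$ and all elements of $\Sigma_n(\kappa')$ are nondegenerate for $\kappa\le\kappa'<\kappa_n$, then $\Sigma_n(\kappa)$ consists of exactly one pair $\pm u_n$.*

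*Proof.* We use the oscillation theorem [11]. A Jacobi matrix with negative off-diagonal entries has simple eigenvalues $\lambda_1<\lambda_2<\cdots$. Its $j$th eigenvector has exactly $j-1$ sign changes and nonzero end values, and the neighbours of a zero entry have opposite signs. Hence $u\in\Sigma_n(\kappa)$ implies

$$\lambda_{n+1}\big(-\Delta_h-\Gamma(u^2,\kappa)\big)=0, \tag{2.5}$$

with eigenvector $u$.

The matrix $H/\kappa$ is obtained by adding $-2u^2\partial_t\Gamma\ge0$, whose quadratic form is positive at $u$. This strictly increases $\lambda_{n+1}$. Replacing $\Gamma(u^2,\kappa)$ by $\Gamma(0,\kappa)$ strictly decreases it, so $\omega_n<\Gamma(0,\kappa)$, that is, $\kappa<\kappa_n$. This proves (i).

The number of sign changes is locally constant on the set of pairs $(u,\kappa')$ with $u$ a nonzero solution. By (2.5), elements of $\Sigma_n(\kappa')$ can tend to $0$ only if $\kappa'\to\kappa_n$. Compactness and the implicit function theorem therefore show that $\#\Sigma_n(\kappa')$ is constant on $[\kappa,\kappa_n)$.

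As $\kappa'\to\kappa_n$, all these solutions tend to $0$, because $\Sigma_n(\kappa_n)$ is empty. By bifurcation from a simple eigenvalue [6], the nonzero solutions near $(0,\kappa_n)$ form one smooth curve

$$u=s\cos(n\pi x)+O(s^3),\qquad \kappa'=\kappa_n-\gamma s^2+O(s^4).$$

Here $\gamma>0$, since $\partial_t\Gamma<0$ and $\partial_\kappa\Gamma<0$ at $t=0$. The number is thus two. ∎

## 3. Estimate of the translation mode

For the differential equation, $\partial_ju$ lies in the kernel of the Hessian. A difference quotient of a discrete solution has this property only up to an algebraic error, which is too large for our purposes. We instead extend $u$ off the grid so that all translates of the extension are almost solutions.

**Theorem 4.** *Consider a sequence of solutions of (2.3) as in Section 2.1, and put $A=\max|u|$. Fix $j$ and $0<b'<b$. Suppose that every local limit, as a function of $x_j$, extends holomorphically to $S_b$ with a common bound $M$. Put $\epsilon=e^{-b'K}$.*

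*Then there is $s>0$ such that eventually there exists a $\Lambda$-periodic function $U$, defined for $x_j\in S_b$ with the other variables on the grid, holomorphic in $x_j$ and real for real $x_j$, with*

$$|U|\le QA,\qquad |U-u|\le A\epsilon\ \text{ on }\delta\mathbb Z^d,\qquad |\Delta_\delta U+f(U)|\le A\epsilon\ \text{ for }x_j\in S_s. \tag{3.1}$$

*In particular, the grid function $w_j=\partial_jU$ satisfies*

$$|w_j|\le QA,\qquad |Hw_j|\le QA\epsilon, \tag{3.2}$$

*and $w_j\to\partial_ju_0$ locally uniformly whenever $u\to u_0$.*

*Proof.* Take $j=1$, write $x=(x_1,x')$, and let $\Delta'_\delta$ be the discrete Laplacian in $x'$. Put $m(\xi)=4\delta^{-2}\sin^2(\delta\xi/2)$. Fix $\vartheta\in(0,1)$ and $s\in(0,b/2)$ with $\vartheta(b-s)>b'$. Choose smooth even cutoffs $\chi$ and $\rho$ such that

- $\chi=1$ on $[-1,1]$, with support in $[-2,2]$;
- $\rho=1$ on $[-\vartheta,\vartheta]$, with support in $(-1,1)$.

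For a constant $R$ chosen below, let $k_R$ be the convolution kernel with symbol $\chi(\xi/R)$, and define

$$Pu(z,x')=\delta\sum_{y\in\delta\mathbb Z}k_R(z-y)u(y,x').$$

Let $\|\cdot\|$ be the supremum over $S_b\times\delta\mathbb Z^{d-1}$. Then $\|Pu\|\le Q_RA$. Along translates converging to $u_0$, the function $Pu$ converges to $\int k_R(y)u_0(z-y,x')\,dy$. Hence eventually

$$\|Pu\|\le M_1:=\|k_1\|_{L^1}M+1,$$

and $M_1$ does not depend on $R$.

Let $T$ be the convolution in $x_1\in\mathbb R$, and $T_\delta$ the convolution in $x_1\in\delta\mathbb Z$, with the operator-valued symbols

$$\big(\rho(\xi/K)-\chi(\xi/R)\big)\big(m(\xi)-\Delta_\delta'\big)^{-1}\quad\text{and}\quad\big(1-\chi(\xi/R)\big)\big(m(\xi)-\Delta'_\delta\big)^{-1}.$$

The second symbol is defined for $|\xi|\le K/2$ and extended periodically. Where the symbols are nonzero (within $|\xi|\le K/2$ for the second), we have

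$$|\xi|\ge R,\qquad m\ge c\xi^2,\qquad |m'|\le2|\xi|,\qquad |m''|\le2 .$$

Also $\|(m-\Delta'_\delta)^{-1}\|_{\ell^\infty\to\ell^\infty}\le1/m$. The $l$th derivatives of the symbols are therefore bounded by $Q|\xi|^{-2-l}$ for $l\le2$. So the kernels are bounded by $Q\min\{R^{-1},R^{-3}x_1^{-2}\}$, and both operators have norm at most $QR^{-2}$ in the supremum norm.

Fix $R$ so large that $Tf(\cdot)$ and $T_\delta f(\cdot)$ have Lipschitz constant at most $1/2$ on functions bounded by $2M_1$. The contraction principle gives a holomorphic, real and periodic solution of

$$U=Pu+Tf(U),\qquad \|U\|\le2\|Pu\|\le QA .$$

Split the Fourier series of $g=f(U)$ in $x_1$ as $g_{\rm lo}+g_{\rm hi}$, where $g_{\rm lo}$ contains the frequencies $|\xi|\le\vartheta K$. The Fourier coefficients are bounded by $QAe^{-b|\xi|}$, so

$$|g_{\rm hi}|\le QA\Lambda e^{-\vartheta(b-s)K}=o(A\epsilon)\quad\text{on }S_s .$$

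Since $\vartheta K+2R<K$, sampling aliases no frequency of $g_{\rm lo}$ from outside $[-2R,2R]$ into that interval. Thus $Pg_{\rm lo}=k_R*g_{\rm lo}$, and $Tg_{\rm lo}=T_\delta g_{\rm lo}$ on the grid.

Equation (2.3) gives $u=Pu+T_\delta f(u)$. On the grid we therefore have

$$U-u=T_\delta\big(f(U)-f(u)\big)+(T-T_\delta)g_{\rm hi},$$

which implies $|U-u|=o(A\epsilon)$. Applying $\Delta_\delta$ to the equation for $U$ gives

$$\Delta_\delta U+f(U)=P\big(f(U)-f(u)\big)-Pg_{\rm hi}+\big(1-\rho(-i\partial_1/K)\big)g_{\rm hi},$$

and each term is $o(A\epsilon)$ on $S_s$. This proves (3.1). Cauchy's estimate gives (3.2), and Montel's theorem gives the convergence of $w_j$. ∎

## 4. Solution landscape below the threshold

### 4.1. Saddle points in one dimension

A *nodal interval* is a maximal run of grid points on which $u$ has a fixed strict sign.

**Lemma 5.** *Let $d=1$, and let $u$ be a nonconstant solution of (2.3) with $n$ sign changes per period, where $\Lambda/n\le(1-\eta)\ell_*$. Under Assumption A, every nodal interval has length $\Lambda/n+O(1)$, and $H$ has at least $n-1$ negative eigenvalues on periodic functions.*

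*Proof.* Let $\ell_i$ be the length of the $i$th nodal interval and $x_i$ a maximum point of $|u|$ in it. Put

$$A_i=|u(x_i)|,\qquad \mu_i=1-A_i,\qquad A=\max_iA_i,\qquad \mu=\max_i\mu_i .$$

When working near $x_i$ we may assume that $u(x_i)>0$. The equation at $x_i$ gives

$$0\le u(x_i)-u(x_i\pm\delta)\le\delta^2f(A_i)\le2\delta^2A_i\mu_i . \tag{4.1}$$

*Step 1: lengths and amplitudes.* The function $y=1-u$ satisfies $\Delta_\delta y=2y-3y^2+y^3\le2y$. By (4.1) and comparison for the initial value problem,

$$y(x)\le\mu_ie^{\nu|x-x_i|}. \tag{4.2}$$

Thus $\ell_i\ge2\nu^{-1}\ln(1/\mu_i)-Q$.

For the converse, note that $u$ is concave on the nodal interval, so the part where $y\le1/12$ is an interval. Lemma 2 at its midpoint bounds its length by $2\nu^{-1}\ln(1/\mu_i)+Q$. On the remaining pieces, at most two, we have $u>0$ and $-\Delta_\delta u\ge u/12$. Their lengths are bounded by Sturm comparison with a sine. Hence

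$$\ell_i=2\nu^{-1}\ln(1/\mu_i)+O(1). \tag{4.3}$$

The shortest nodal interval now gives $\mu^2\ge ce^{-(1-\eta)aK}$. By Lemma 1(ii), Theorem 4 applies with $b'=(1-\eta/2)a$, and

$$\epsilon/\mu^2\le Qe^{-\eta aK/2}. \tag{4.4}$$

*Step 2: local bounds for $U$.* We claim that

$$|U''|+|U'''|\le QA\mu,\qquad |U'|\le Q\delta A\mu\qquad\text{on }[x_i-\delta,x_i+\delta]. \tag{4.5}$$

If $\mu_i$ exceeds a small fixed constant, the first bound is Cauchy's estimate. Otherwise $A\ge1/2$. After decreasing $s$, (4.2) and the Lipschitz bound for $U$ give $|1-U|\le1/12$ on the rectangle

$$|\operatorname{Re}z-x_i|\le\nu^{-1}\ln\frac1{48\mu_i},\qquad|\operatorname{Im}z|<s .$$

Lemma 2 on the grids $z+\delta\mathbb Z$ gives $|1-U(z)|\le Q(\mu_i+\epsilon)\le Q\mu$ for $|z-x_i|<s$. Cauchy's estimate again gives the first bound. The second follows from the first, (4.1), (3.1), (4.4) and the mean value theorem.

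*Step 3: all amplitudes agree.* For real $x$ define

$$I(x)=W(U(x))-\frac1\delta\int_{x-\delta}^xDU(y)\,U'(y)\,dy+\frac12\big(DU(x-\delta)\big)^2 .$$

Differentiation gives $I'=-(\Delta_\delta U+f(U))U'$, so $I$ varies by at most $QA^2\Lambda\epsilon$. Evaluating $I$ at the points $x_i$ and using (4.4) and (4.5), we obtain

$$|W(A_i)-W(A_l)|\le Q\delta^2A^2\mu^2\quad\text{for all }i,l .$$

Take $A_i=A$ and $\mu_l=\mu$. The left side is then at least $(A-A_l)A\mu/4$, so $A-A_l\le Q\delta^2A\mu$. It follows that $A_i/A\to1$ and $\mu_i/\mu\to1$ uniformly in $i$. With (4.3), this proves the assertion on the lengths.

*Step 4: negative directions.* By (3.1) and (4.5), $U''=-f(A_i)+O(\delta A\mu)$ on $[x_i-\delta,x_i+\delta]$. By Step 3, $f(A_i)\ge A\mu/2$. Since $Du(x_i)\le0\le Du(x_i-\delta)$, Taylor's formula shows that $w=U'$ satisfies

$$w(x_i-\delta)\,w(x_i+\delta)\le-c\,\delta^2A^2\mu^2 . \tag{4.6}$$

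By (4.1), the points $x_i$ are pairwise nonadjacent. Eliminate them from $H$ and let $\widetilde H$ be the Schur complement. The eliminated block is diagonal and positive, so $H$ and $\widetilde H$ have the same index. Moreover $|\widetilde Hw|\le QA\epsilon$, and the new entry joining $x_i-\delta$ to $x_i+\delta$ is $-(\frac12+o(1))\delta^{-2}$.

For any grid function $\gamma$,

$$\sum_{x,y}\widetilde H_{xy}\gamma_xw_x\gamma_yw_y=\sum_x\gamma_x^2w_x(\widetilde Hw)_x-\sum_{\{x,y\}}\widetilde H_{xy}w_xw_y(\gamma_x-\gamma_y)^2 . \tag{4.7}$$

Let $\gamma$ equal a constant $\gamma_i$ between $x_i$ and $x_{i+1}$. By (4.6), the right side is at most

$$QA^2N\epsilon\max_i\gamma_i^2-cA^2\mu^2\sum_i(\gamma_i-\gamma_{i-1})^2 .$$

If $\sum\gamma_i=0$, then $\max\gamma_i^2\le n\sum(\gamma_i-\gamma_{i-1})^2$. By (4.4), the form is negative definite on this $(n-1)$-dimensional space. ∎

**Theorem 6.** *Consider the second-order scheme on $(0,1)$ with Neumann conditions, under Assumption A. Let $k$ be an integer with $(1+\eta)\theta\le k<N$.*

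*(i) If $\kappa\omega_k\ge1$, there is no nonconstant solution of index $k$.*

*(ii) If $\kappa\omega_k<1$, there are exactly two, $\pm u_k$. They are nondegenerate and have $k$ sign changes. The nodal intervals of their even extensions have length $1/k+O(\sqrt\kappa)$.*

*(iii) If $(1+\eta)\theta\le1$, then $0$, $\pm1$ and the $\pm u_k$ are all the solutions.*

*Proof.* Let $u\in\Sigma_n(\kappa)$ with $n\ge(1+\eta)\theta$. Its even extension has $2n$ sign changes per period, and $\Lambda/(2n)\le\ell_*/(1+\eta)$. By Lemma 5, the periodic Hessian has at least $2n-1$ negative eigenvalues.

The restriction of the periodic Hessian to even functions is the Neumann Hessian $H$. Its restriction to odd functions is

$$H^{\rm odd}=H+2\delta^{-2}(e_1e_1^\top+e_Ne_N^\top)\ge H. \tag{4.8}$$

Hence $H$ has at least $n$ negative eigenvalues. By Lemma 3(i), $u$ is nondegenerate and has index $n$.

The hypotheses remain valid when $\kappa$ increases up to $\kappa_n<1$ with $h$ fixed. Lemma 3 therefore shows that $\Sigma_n(\kappa)$ is one pair if $\kappa\omega_n<1$, and is empty otherwise.

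Finally, a nonconstant solution of index $k$ has $n\ge k$ sign changes by Lemma 3(i). The preceding argument applies to it and gives $n=k$. If $(1+\eta)\theta\le1$, the argument applies to every nonconstant solution. ∎

**Remark 2.** The condition $\kappa\omega_k<1$ reads $k<1/(\pi\sqrt\kappa)+O(\theta\delta)$. The list in (iii) is thus that of the differential equation, up to this small shift of the bifurcation values.

### 4.2. Local minima in any dimension

**Theorem 7.** *Consider the second-order scheme on $(0,1)^d$, $d\ge1$, under Assumption A. Suppose that $\theta\le1-\eta$ for Neumann conditions, or $\theta\le2(1-\eta)$ for periodic conditions. Then every solution other than $\pm1$ has index at least one.*

*Proof.* The solution $0$ is unstable. Suppose that, along a sequence, there are nonconstant solutions with $H\ge0$.

The periodic Hessian has a positive ground state $\varphi$, unique up to a factor. In the Neumann case $\varphi$ is therefore even. So in both cases $H\varphi=\lambda\varphi$ with $\lambda\ge0$, and $\Lambda/2\le(1-\eta)\ell_*$. As in (4.7), for periodic or finitely supported $w$,

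$$\langle w,Hw\rangle\ge\delta^{d-2}\sum_{x\sim y}\varphi_x\varphi_y\Big(\frac{w_x}{\varphi_x}-\frac{w_y}{\varphi_y}\Big)^2, \tag{4.9}$$

where the sum is over the edges of the grid.

*Step 1: local limits are one-dimensional.* By analytic regularity [18], all solutions of $\Delta u_0+f(u_0)=0$ with $|u_0|\le1$ extend, with a common bound, to a complex neighbourhood of $\mathbb R^d$ of fixed width. Theorem 4 thus gives $\mathbf w=(w_1,\dots,w_d)$ satisfying (3.2) for some $b'>0$.

Following Sternberg and Zumbrun [19], we test $H\ge0$ with $|\mathbf w|$. This gives

$$2\delta^{d-2}\sum_{x\sim y}\big(|\mathbf w_x||\mathbf w_y|-\mathbf w_x\cdot\mathbf w_y\big)\le\sum_j\langle w_j,Hw_j\rangle\le e^{-b'K+o(K)} .$$

Let $u_0$ be a local limit and take a closed ball on which $\nabla u_0\ne0$. Across each edge in this ball, $\mathbf w/|\mathbf w|$ changes by an exponentially small amount. Hence $\nabla u_0$ has a constant direction $e$ there. By analyticity, $u_0(x)=p(e\cdot x)$ in $\mathbb R^d$.

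By Lemma 1(ii), we may now apply Theorem 4 again with $b'=(1-\eta/2)a$. The new functions $w_j$ satisfy

$$\langle w_j,Hw_j\rangle\le e^{-(1-\eta/2)aK+o(K)} . \tag{4.10}$$

*Step 2: some $w_j$ changes sign.* Since $u$ changes sign, some local limit vanishes at a point. It is not identically zero, because (4.9) passes to the limit and $-\Delta-1$ is not nonnegative on $\mathbb R^d$. So along a subsequence, for some $j$, we have $|w_j|\ge c$ with a fixed sign on a segment of fixed length in the direction $e_j$.

On the closed grid line containing this segment, $\delta\sum w_j=o(1)$. Indeed, this is the trapezoidal rule for $\int\partial_jU\,dx_j=0$, with an integrand that is holomorphic and bounded in a fixed strip. The line therefore contains points $y,y'$, at distance $\ell\le\Lambda/2$, with

$$w_j(y)\,w_j(y')\le-c/\Lambda. \tag{4.11}$$

*Step 3: a lower bound for $\varphi$.* Let $G$ be the Green function of $2-\Delta_\delta$ on $\delta\mathbb Z^d$. Its sum over the hyperplane $x_j=t$ is the one-dimensional Green function $G_1(t)=G_1(0)e^{-\nu|t|}$. In particular, $G(x)\le G_1(|x|_\infty)$.

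For $|t|\le\Lambda$, the points of the hyperplane with $|x|_\infty>2\Lambda+K$ thus contribute at most half of $G_1(t)$. There are only $e^{o(K)}$ other points. On the hyperplane $G$ is largest at $te_j$, since its Fourier transform in the remaining variables is positive. Hence

$$G(te_j)/G(0)\ge e^{-\sqrt2|t|-o(K)}\qquad(|t|\le\Lambda).$$

Since $(2-\Delta_\delta)\varphi=(\lambda+3-3u^2)\varphi\ge0$, the maximum principle gives $\varphi(x)\ge\varphi(y)G(x-y)/G(0)$, and likewise for $y'$. Multiplying the two bounds gives

$$\varphi(x)^2\ge\varphi(y)\varphi(y')e^{-\sqrt2\ell-o(K)}$$

on the segment from $y$ to $y'$.

*Step 4: conclusion.* Keep only the edges of this segment in (4.9). By the Cauchy–Schwarz inequality and (4.11),

$$\langle w_j,Hw_j\rangle\ge e^{-\sqrt2\ell-o(K)}\varphi(y)\varphi(y')\Big(\frac{w_j(y)}{\varphi(y)}-\frac{w_j(y')}{\varphi(y')}\Big)^2\ge e^{-\sqrt2\ell-o(K)} .$$

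Since $\sqrt2\ell\le(1-\eta)aK$, this contradicts (4.10). ∎

## 5. Spurious saddle points above the threshold

We now fix any formula satisfying (2.2) and work in one dimension. Let $L$ be the rescaled difference operator, with symbol $m(\xi)=\delta^{-2}\sigma(\delta\xi)$. By (2.2), $L=D^*\beta D$, where $\beta$ is a finite-range operator with a strictly positive symbol. We use the energy and norm

$$E(u)=\tfrac12\langle Du,\beta Du\rangle+\delta\sum W(u),\qquad \|z\|_1^2=\langle Dz,Dz\rangle+\langle z,z\rangle .$$

Note that $\max|z|\le Q\|z\|_1$. Put $q_0(x)=\tanh(x/\sqrt2)$ and $V=3(1-q_0^2)$. The operator $-\partial^2+2-V$ has the eigenvalue $3/2$ with eigenfunction $q_0(1-q_0^2)^{1/2}$, which is positive for $x>0$. Hence

$$-\partial^2+2-V\ge\tfrac32\quad\text{on functions vanishing at }0. \tag{5.1}$$

### 5.1. Estimate of the pinning barrier

We normalize the Fourier transform by $v(x)=\int\hat v(\xi)e^{i\xi x}d\xi$, so that $\widehat{vw}=\hat v*\hat w$. Then

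$$i\hat q_0=\mathrm{p.v.}\,\frac1{\sqrt2\sinh(a\xi)},\qquad \hat V=\frac{3\xi}{\sinh(a\xi)} .$$

Define $\tilde m=m$ for $|\xi|\le3K/4$, and $\tilde m=(1+\max\sigma)\xi^2$ otherwise. This symbol satisfies

$$c\xi^2\le\tilde m\le Q\xi^2,\qquad|\tilde m-\xi^2|\le Q\delta^2\xi^4,\qquad \tilde m-m\ge\delta^{-2}\ \text{ for }|\xi|>3K/4. \tag{5.2}$$

Let $\widetilde L$ be the operator on $\mathbb R$ with symbol $\tilde m$.

**Lemma 8.** *For small $\delta$ there is a real odd solution of $\widetilde Lq=f(q)$ with $q-q_0=O(\delta^2)$ in every Sobolev space $H^p(\mathbb R)$. The function $g=i\hat q$ satisfies*

$$|g(\xi)|\le Qe^{-(a-Q\delta)|\xi|}\quad(|\xi|\ge1),\qquad g(\xi)\ge ce^{-a\xi}\quad(0<\xi\le2K).$$

*Proof.* *Step 1: the weight.* Let $M$ be a large constant and $\Xi=1/(M\delta)\ge1$. Until $M$ is fixed, $Q$ is independent of $M$. Put

$$\Phi(t)=\Xi^2\big(e^{t/\Xi}-1-t/\Xi\big),\qquad \varpi(\xi)=e^{-a|\xi|}\Phi(1+|\xi|),\qquad \mathsf e(\xi)=e^{-(a-1/\Xi)|\xi|},$$

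and $\|v\|_*=\sup|\hat v|/\varpi$. The ratio $\varpi/\mathsf e$ is comparable to $\min\{1+|\xi|,\Xi\}^2$. Consequently

$$\varpi\le Q\Xi^2\mathsf e,\qquad \mathsf e*\varpi\le Q(1+|\xi|)\varpi,\qquad \mathsf e*\mathsf e*\varpi\le Q(1+\xi^2)\varpi. \tag{5.3}$$

The Taylor series of $\Phi$ has positive coefficients and starts at $t^2$. Integrating it term by term gives

$$6\int_0^t\zeta\,\Phi(t-\zeta)\,d\zeta\le\min\{t^2/2,\,6\Xi^2\}\,\Phi(t).$$

We also have $0<\hat V(\zeta)\le(6|\zeta|+Q)e^{-a|\zeta|}$. In the integral $\int\hat V(\zeta)\varpi(\xi-\zeta)\,d\zeta$, the values of $\zeta$ not between $0$ and $\xi$ contribute at most $Q\varpi(\xi)$. Hence

$$\hat V*\varpi\le\big(\min\{\xi^2/2,\,6\Xi^2\}+Q(1+|\xi|)\big)\varpi. \tag{5.4}$$

*Step 2: the linear problem.* Let $\mathcal Kv=(\widetilde L+2)^{-1}(Vv)$. By (5.2), $\mathcal K$ converges in $L^2$ operator norm to the compact operator $(2-\partial^2)^{-1}V$. By (5.1), $I-\mathcal K$ is therefore uniformly invertible on odd $L^2$ functions.

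Choose $\omega_0>0$ such that $\tilde m\ge0.9\,\xi^2$ for $|\delta\xi|\le\omega_0$. For the other $\xi$, we have $6\Xi^2\le\tilde m/2$ if $M$ is large. By (5.4), there is a fixed $\xi_0$ such that the part of $\mathcal K$ with output frequencies $|\xi|>\xi_0$ has norm at most $3/4$, both for $\|\cdot\|_*$ and in $L^2$. The remaining part is bounded from $L^2$ to $\|\cdot\|_*$.

Summing the Neumann series for the first part, we conclude that

$$\|(I-\mathcal K)^{-1}\phi\|_*\le Q\|\phi\|_*\quad\text{for odd }\phi .$$

*Step 3: the nonlinear problem.* With $q=q_0+v$, the equation reads

$$(I-\mathcal K)v=-(\widetilde L+2)^{-1}\big[(\widetilde L+\partial^2)q_0+3q_0v^2+v^3\big].$$

By (5.2), the term independent of $v$ has $\|\cdot\|_*$ norm at most $Q\delta^2$.

The singularity of $\hat q_0$ at $0$ is handled by the following fact. Suppose that $\psi$ is bounded with spectrum in $[-1,1]$, and that $|\hat v_i|\le\varpi_i$, where the weights $\varpi_i$ vary by bounded factors on unit intervals. Then

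$$|\widehat{\psi v_1v_2}|\le Q\|\psi\|_{L^\infty}\,\varpi_1*\varpi_2. \tag{5.5}$$

To see this, split $v_1$ into unit frequency blocks. Multiplication by $\psi$ is bounded on $L^2$ and widens each block by one on either side. The Cauchy–Schwarz inequality on each block gives (5.5).

Apply (5.5) to the part of $q_0$ with frequencies $|\xi|\le1$, and use $|\hat q_0|\le Q\mathsf e$ for the rest. With (5.3), this gives

$$\|(\widetilde L+2)^{-1}(q_0v_1v_2)\|_*\le Q\Xi^2\|v_1\|_*\|v_2\|_*,\qquad \|(\widetilde L+2)^{-1}(v_1v_2v_3)\|_*\le Q\Xi^4\prod_i\|v_i\|_* .$$

Since $\Xi^2\delta^2=M^{-2}$, for large $M$ the contraction principle gives a real odd solution with $\|v\|_*\le Q\delta^2$. This proves the Sobolev bounds and the upper bound for $g$. It also gives

$$e^{a\xi}g(\xi)\ge\sqrt2-QM^{-2}\ge1\qquad(0<\xi\le\Xi).$$

We now fix $M$.

*Step 4: positivity.* The equation for $q$ is $(\tilde m-1)g=g*g*g$. Let $g_+=g\mathbf 1_{\xi>1}$. We claim that

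$$(\tilde m-1)g=g_+*g_+*g_++O(\xi e^{-a\xi})\qquad(\Xi\le\xi\le2K). \tag{5.6}$$

In this range $\mathsf e(\xi)\le Qe^{-a\xi}$. Split $q=q_{\rm lo}+q_{\rm hi}$ at $|\xi|=1$, and consider the terms of $q^3$.

- The term $q_{\rm lo}^3$ does not reach these frequencies.
- The term $q_{\rm lo}^2q_{\rm hi}$ contributes $O(\mathsf e)$, since $q_{\rm lo}^2-1$ is bounded in $L^2$ and has spectrum in $[-2,2]$.
- The term $q_{\rm lo}q_{\rm hi}^2$ contributes $O(\xi\mathsf e)$ by (5.5).
- In $q_{\rm hi}^3$, the terms with a negative frequency contribute at most $Q\int_0^\infty\mathsf e(\zeta)(\mathsf e*\mathsf e)(\xi+\zeta)\,d\zeta=O(\xi\mathsf e)$.

This proves (5.6).

Suppose now that $e^{a\xi}g\ge\gamma>0$ on $(0,X]$, where $X\ge\Xi$ and $\gamma$ is independent of $\delta$. Let $X<\xi\le\min\{2X,2K\}$. The triple convolution in (5.6) uses $g$ only on $(1,\xi-2)$. If $g\ge0$ there, we may keep only the region where all three frequencies are below $\xi/2$. This region has area at least $\xi^2/10$, so

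$$e^{a\xi}g(\xi)\ge c\gamma^3-Q/\Xi\ge c\gamma^3/2$$

for small $\delta$. Advancing in steps of length $2$ proves this bound on the whole range of $\xi$. Since $2K/\Xi=4\pi M$, a bounded number of doublings of $X$ reaches $2K$. ∎

**Lemma 9.** *Sample $q(\cdot+s)$ on $\delta\mathbb Z$. Its residual $r=Lq-f(q)$ has discrete $L^2$ norm at most $e^{-3aK/4+o(K)}$, and*

$$E(q(\cdot+s))=E_0+B\cos(Ks)+O\big(e^{-2aK+o(K)}\big),\qquad c\le B\,\delta^3e^{aK}\le Q,$$

*uniformly in $s$, where $E_0$ and $B$ do not depend on $s$.*

*Proof.* We have $\hat r=i(\tilde m-m)g$, which is supported in $|\xi|\ge3K/4$. This bounds $r$ in $H^1(\mathbb R)$, and hence bounds its samples. By Poisson summation,

$$\frac{d}{ds}E(q(\cdot+s))=\delta\sum_{x\in\delta\mathbb Z}(rq')(x+s)=2\pi\sum_{l\in\mathbb Z}\widehat{rq'}(lK)\,e^{ilKs}.$$

The term $l=0$ vanishes because $rq'$ is odd. For $l\ne0$, Lemma 8 gives

$$|\widehat{rq'}(lK)|\le Q|lK|^4e^{-(a-Q\delta)|l|K}.$$

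Moreover $\widehat{rq'}(\pm K)=\pm iJ$, where

$$J=\int_{|\xi|>3K/4}(\tilde m-m)(\xi)\,g(\xi)\,(K-\xi)\,g(K-\xi)\,d\xi .$$

Since $g$ is odd, Lemma 8 and (5.2) show that the integrand is nonnegative on $(3K/4,2K]$. On $(3K/4,7K/8)$ it is at least $c\delta^{-3}e^{-aK}$. The frequencies outside $(3K/4,2K]$ contribute $O(e^{-2aK})$. Thus $J$ is comparable to $\delta^{-4}e^{-aK}$. Integration in $s$ gives the result with $B=4\pi J/K$. ∎

### 5.2. Construction of saddle points

**Lemma 10.** *There are constants $t_0,\ell_0>0$ such that the following holds for small $\delta$, on $\delta\mathbb Z$ or on a periodic or Neumann grid. Let $X$ be a nonempty finite set of grid points at distance at least $\ell_0$ from each other and from the boundary. If $\big||u|-q_0(\operatorname{dist}(\cdot,X))\big|\le t_0$, then*

$$E''(u)[z,z]\ge c\|z\|_1^2\quad\text{whenever }z|_X=0 .$$

*Proof.* We first show that $L+2-V\ge1$ on functions on $\delta\mathbb Z$ with $z(0)=0$. Otherwise, along a sequence $\delta\to0$, there are such functions with $\langle z,(L+1)z\rangle\le\langle z,Vz\rangle=1$. Their piecewise linear interpolants are bounded in $H^1(\mathbb R)$. A weak limit $z_0$ satisfies $z_0(0)=0$ and $\int Vz_0^2=1$.

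For smooth compactly supported $\phi$ we have $\langle z,Lz\rangle\ge2\langle z,L\phi\rangle-\langle\phi,L\phi\rangle$. Passing to the limit and taking the supremum over $\phi$ gives $\int(z_0'^2+z_0^2)\le1$. This contradicts (5.1).

In general, take a partition of unity $\sum\chi_i^2=1$ with slopes at most $Q/\ell_0$, where $\chi_i=1$ within distance $\ell_0/4$ of the $i$th point of $X$. In the Neumann case we first reflect. Since $L$ has finite range,

$$\langle z,Lz\rangle=\sum_i\langle\chi_iz,L\chi_iz\rangle+O(\ell_0^{-2})\langle z,z\rangle .$$

For large $\ell_0$ and small $t_0$, this gives $E''(u)[z,z]\ge\frac12\langle z,z\rangle$. We conclude by combining this with $E''(u)[z,z]\ge c\langle Dz,Dz\rangle-\langle z,z\rangle$. ∎

We use the following consequence of this strong convexity. Suppose that $\tilde u$ satisfies the hypothesis with $t_0/2$, and that $|E'(\tilde u)z|\le\varrho\|z\|_1$ for $z|_X=0$, with $\varrho$ small. Then there is a locally unique $u$ that equals $\tilde u$ on $X$ and solves $Lu=f(u)$ off $X$, and

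$$\|u-\tilde u\|_1\le Q\varrho,\qquad|E(u)-E(\tilde u)|\le Q\varrho^2. \tag{5.7}$$

**Theorem 11.** *Consider any difference formula satisfying (2.2), under Assumption A.*

*(i) On $(0,1)$ with Neumann conditions, let $1\le n\le(1-\eta)\theta$ and $0\le k\le n$. Then there are at least*

$$\binom nk\binom{\lfloor\eta N/4\rfloor}{n}$$

*nondegenerate solutions of index $k$ with exactly $n$ sign changes.*

*(ii) On $(0,1)^d$, $d\ge1$, there are nonconstant nondegenerate local minima if $\theta\ge1+\eta$ for Neumann conditions, or if $\theta\ge2(1+\eta)$ for periodic conditions.*

*Proof.* Put $\ell=(1+\eta/2)\ell_*$, and define $\nu'<\sqrt2$ by $\nu'\ell=(1+\eta/3)aK$.

*Step 1: one layer.* Let $|s|\le s_0$, with $s_0$ small and fixed. Apply (5.7) on $\delta\mathbb Z$ to $q(\cdot+s)$, with $X=\{0\}$. By Lemma 9, we obtain $q^s$ with $q^s(0)=q(s)$ that solves the equation off $0$ and satisfies

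$$E(q^s)=E_0+B\cos(Ks)+O\big(e^{-3aK/2+o(K)}\big). \tag{5.8}$$

We estimate its tails by the Combes–Thomas argument [5]. Let $y=1-q^s$, and let $\chi$ be a smooth cutoff of a half-line $x\ge R_0$ on which $|y|$ is small. Then

$$(L+2)(\chi y)=(3y-y^2)\chi y+[L,\chi]y .$$

The last term has bounded support and bounded discrete $L^2$ norm. For $|\xi|\le K/2$ and $|t|\le\nu'$,

$$\operatorname{Re}m(\xi+it)+2=m(\xi)-\tfrac12t^2\sigma''(\delta\xi)+2+O(\delta^2)\ge c(1+\xi^2).$$

So $(L+2)^{-1}$ is uniformly bounded from the discrete $L^2$ norm to $\|\cdot\|_1$, with or without the weight $e^{\nu'x}$. For large fixed $R_0$, a Neumann series gives $\|e^{\nu'x}\chi y\|_1\le Q$. The left tail is treated in the same way.

Cut $q^s$ off smoothly to obtain $\tilde q^s$, equal to $q^s$ for $|x|\le\ell/2-2$ and to $\pm1$ for $\pm x\ge\ell/2-1$. Then $\|\tilde q^s-q^s\|_1\le Qe^{-\nu'\ell/2}$. Since $q^s$ is stationary under the constraint at $0$,

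$$E(\tilde q^s)=E(q^s)+O(e^{-\nu'\ell}),\qquad|E'(\tilde q^s)z|\le Qe^{-\nu'\ell/2}\|z\|_1\quad\text{if }z(0)=0. \tag{5.9}$$

*Step 2: several layers.* Let $X=\{x_1<\dots<x_n\}$ consist of grid points at mutual distance at least $\ell$. In the Neumann case we require distance at least $\ell/2$ from the boundary. In the periodic case we require $n$ to be even.

For $\mathbf s\in[-s_0,s_0]^n$, join the profiles $(-1)^i\tilde q^{s_i}(\cdot-x_i)$. Their energies add exactly. Apply (5.7) with $\varrho=Qne^{-\nu'\ell/2}$. This gives $u^{\mathbf s}$, which solves the equation off $X$ and has $u^{\mathbf s}(x_i)=(-1)^iq(s_i)$. By (5.8), (5.9) and $n=e^{o(K)}$,

$$\mathcal E(\mathbf s):=E(u^{\mathbf s})=nE_0+B\sum_i\cos(Ks_i)+\mathcal R(\mathbf s),\qquad|\mathcal R|\le e^{-(1+\eta/4)aK}.$$

The derivatives of $E$ of order at least two are uniformly bounded multilinear forms for $\|\cdot\|_1$. Differentiating the equation and using Lemma 10, we find by induction that $\|\partial^\alpha_{\mathbf s}u^{\mathbf s}\|_1\le Q_{|\alpha|}$ for $|\alpha|\ge1$. Also

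$$\partial_{s_i}\mathcal E=(-1)^iq'(s_i)\,E'(u^{\mathbf s})\psi_i, \tag{5.10}$$

where $\psi_i$ is a bump of unit width with $\psi_i(x_i)=1$. Hence the partial derivatives of $\mathcal R$ of any fixed order are uniformly bounded.

In each pair of variables, apply the interpolation inequality

$$\|\mathcal R\|_{C^2}\le Q\|\mathcal R\|_{C^0}^{1-2/p}\|\mathcal R\|_{C^p}^{2/p}$$

with $p$ large. It shows that all first and second partial derivatives of $\mathcal R$ are bounded by $e^{-(1+\eta/5)aK}=o(B/n)$.

*Step 3: stationary points and indices.* For each $\mathbf s^*\in\{0,\delta/2\}^n$, the contraction principle now gives a critical point of $\mathcal E$ with $s_i=s_i^*+o(\delta)$. Its Hessian is $-BK^2\operatorname{diag}(\cos Ks_i^*)+o(BK^2)$ in operator norm. So it is nondegenerate, and its index is the number of zero entries of $\mathbf s^*$.

By (5.10) and $q'(s_i)>0$, the corresponding $u^{\mathbf s}$ solves the equation on $X$ as well. The Hessian of $\mathcal E$ is congruent to the Schur complement of $E''(u^{\mathbf s})$ with respect to the block off $X$. That block is positive by Lemma 10. Thus $u^{\mathbf s}$ is nondegenerate and has the same index.

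Near $x_i$, the function $u^{\mathbf s}$ is exponentially close to $(-1)^iq(\cdot-x_i+s_i)$, and away from $X$ it is bounded away from zero. It therefore has exactly $n$ sign changes, and its linear interpolant vanishes at $x_i-s_i^*+o(\delta)$. Different pairs $(X,\mathbf s^*)$ give different solutions.

*Step 4: counting.* In case (i), let $P=\lceil\ell/\delta\rceil$. Since $N\delta=\theta\ell_*$ and $n\le(1-\eta)\theta=o(N)$, we have $n(P+2)\le(1-\eta/4)N$. For any integers $1\le j_1<\dots<j_n\le\lfloor\eta N/4\rfloor$, the grid points numbered $j_i+\lceil(i-\frac12)P\rceil$ form an admissible set $X$. There are $\binom nk$ choices of $\mathbf s^*$ of index $k$, which proves (i).

In case (ii) there is room for one layer (Neumann) or two layers (periodic). Take all $s_i^*=\delta/2$, and extend the solution as a constant in the other variables. These variables add a nonnegative operator to the Hessian, so it remains positive definite. ∎

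**Remark 3.** Taking $n=k$ in (i) gives at least $(\eta/(5kh))^k$ saddle points of index $k$, where $kh\le\delta^2/\pi^2$ is small. The differential equation has two. If $h=\kappa^\alpha$ with $\frac12<\alpha<1$, the number of grid points across an interface tends to infinity as $\kappa\to0$. Nevertheless, (i) with $k=0$ gives at least $\exp(c\kappa^{\alpha-1}|\ln\kappa|)$ local minima.

## 6. A modified scheme without a mesh restriction

The threshold comes from the loss of translation symmetry. In one dimension this symmetry can be restored by changing $f$ by $O(h^2/\kappa)$, which is the size of the truncation error:

$$\kappa\Delta_hu+\frac{u-u^3}{1+\frac{h^2}{2\kappa}(1-u^2)}=0. \tag{6.1}$$

This is an integrable map of McMillan type [20]; see [13] for lattice equations with unpinned fronts. It is still the gradient of an energy, so the HiSD schemes of [16, 25] can be used with it.

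**Theorem 12.** *For every $\kappa>0$ and $N\ge2$, the solutions of (6.1) on $(0,1)$ with Neumann conditions and $|u|\le1$ are $0$, $\pm1$, and exactly one pair $\pm u_k$ for each $1\le k<N$ with $(\kappa+h^2/2)\omega_k<1$. The solution $u_k$ is nondegenerate, has $k$ sign changes, and has index $k$.*

*Proof.* Equation (6.1) is (2.4) with $\iota=1$. By Lemma 3, it suffices to show that each $u\in\Sigma_n(\kappa)$ has index at least $n$.

With $\Theta_j=1+\delta^2(1-u_j^2)/2$, the scheme reads $u_{j+1}+u_{j-1}=2u_j/\Theta_j$. Define

$$w_j=\tfrac12\Theta_j(u_{j+1}-u_{j-1})=\Theta_ju_{j+1}-u_j=u_j-\Theta_ju_{j-1}.$$

Then

$$w_{j+1}+w_{j-1}=(u_{j+1}-u_{j-1})\Big(1+\frac{\delta^2u_j^2}{\Theta_j}\Big)=\frac{2(\Theta_j+\delta^2u_j^2)}{\Theta_j^2}\,w_j,$$

which is the linearized scheme. Since $w$ is odd about the boundary, it is a null vector of $H^{\rm odd}$, defined as in (4.8).

We have $w_j>0$ if $u_j\le0<u_{j+1}$, and $w_j<0$ if $u_j\ge0>u_{j+1}$. So $w$ has at least $n-1$ sign changes, and $\lambda_n(H^{\rm odd})\le0$. Eigenvectors of Jacobi matrices have nonzero end values, so (4.8) gives $\lambda_n(H)<\lambda_n(H^{\rm odd})\le0$. ∎

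## 7. Concluding remarks

Resolving the interfaces does not suffice to obtain the right solution landscape of the Allen–Cahn equation. Under Assumption A, the deciding quantity is $\theta=h/(\pi^2\kappa)$. For the second-order Neumann scheme in one dimension, the levels of index above $(1+\eta)\theta$ are correct, and those of positive index below $(1-\eta)\theta$ are not. The landscape thus fails from the bottom: transition states need a finer mesh than high-index saddle points.

The results concern exact stationary points. The eigenvalues responsible for the spurious states are exponentially small in $\sqrt\kappa/h$, and may lie below a practical tolerance. The constant $c_*$ is not explicit, so the theorems do not certify a particular computation. For orientation, the periodic experiment in [16] with $h=2^{-7}$ and $\kappa=10^{-3}$ has $\theta\approx0.79$. On that mesh the asymptotic threshold $\theta=2$ corresponds to $\kappa\approx4\times10^{-4}$.

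We have not treated the connections between stationary points, the saddle points of positive index for $d\ge2$, or spectral and finite element methods. For higher-order formulas we have proved that the mesh restriction is necessary, but not that it is sufficient.
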